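# Lossless Federated Uploading with Differential Privacy: The Capacity of an Anonymous Uplink

Claude

*Autonomous unpublished manuscript*

**Abstract.** Clients in federated learning (FL) usually obtain differential privacy (DP) against eavesdroppers by distorting their uploads. We ask whether distortion is needed when the server knows who sent each upload and the eavesdropper does not. Each of $N$ clients sends one message, no keys are shared, and the eavesdropper reads every message. We propose a code from which the server recovers every input exactly, while the unlabelled messages are differentially private. For fixed $\epsilon$, and for a range of $\delta$ that includes every inverse polynomial, we establish three results. 1) Each client can deliver one of $(1-o(1))\psi(\epsilon)N/\ln(1/\delta)$ values, where $\psi(\epsilon)=2-(1+e^{-\epsilon})e^{\epsilon/(1+e^\epsilon)}$. 2) The constant $\psi(\epsilon)$ is optimal, even with public randomness, unbounded messages and a vanishing probability of decoding error. 3) One message suffices to average scalars with the error of the central Laplace mechanism, and in each fixed dimension $d\ge2$ the minimax squared error has order $N^{-1}(\ln(1/\delta)/N)^{2/d}$. The privacy analysis rests on a large-deviation estimate for ratios of permanents of sparse random matrices.

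## I. Introduction

In FL, clients train on their own data and send the resulting parameters to a server, which averages them [2]. These parameters can reveal the data. The standard remedy is to add noise calibrated to DP [3], at a cost in accuracy.

Wei *et al.* [1] developed this remedy into noising before model aggregation FL (NbAFL). Their server is honest, and the adversary is an outsider who listens to the channels. A footnote to their threat model assumes that this adversary cannot identify the origin of an upload. The server evidently can, since it gives each client its own aggregation weight. The noise calibration in [1] does not use this difference. It suggests a question that, to our knowledge, has not been studied: *if the server's only advantage is that it knows the senders, how much can each client tell it exactly and privately in one upload?*

Anonymity has mostly been studied in the shuffle model, where the server is also denied the senders' identities. The works in [5], [6] showed that shuffling amplifies the privacy of locally private reports, and [9] studied Poisson limits of shuffled experiments. The work in [4] proved a partial converse: if one-message shuffling of a common randomizer is $(\epsilon,\delta)$-DP, then the randomizer is itself $(\epsilon+\ln N,\delta)$-DP. Such a randomizer cannot be decoded exactly. With one message and a common randomizer, the squared error of a mean has order $N^{-5/3}$ for scalars [7] and $N^{-1-2/(d+2)}$ in dimension $d$ [8], up to factors depending on $d$, $\epsilon$ and $\delta$.

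The idea of deriving secrecy from anonymity is due to Alpern and Schneider [10], and Ishai *et al.* [11] used it to build secure channels. These constructions first exchange anonymous messages to establish a key. Local noise can also be replaced by extra messages, supplied by the clients [12] or by the shuffler [13]. Our question allows neither a preliminary exchange nor extra messages. Every message must carry its sender's input and also provide cover for the others.

In this paper, we show that this is possible and determine the largest input alphabet, including its leading constant. The code is simple. Client $i$ sends a random vector of length $N$ whose $i$-th coordinate is its input. The resulting privacy exponent is the one that a client would obtain if all the other clients sent only dummies. We prove that no code has a better exponent. We then obtain the minimax order of the aggregation error, which is polynomially smaller than the shuffle-model errors of [7], [8].

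The adversary's likelihood ratio is a ratio of two permanents, as is usual for permutation mixtures [14]. Ratios of matching counts in random graphs have been controlled up to polynomial factors in [15], and up to constant factors in the entropy method of [16]. We need accuracy $1+o(1)$, with a failure probability whose exponent is that of an isolated vertex. We obtain it from a vertex-removal recursion in the style of the cavity method.

Section II gives the model. Section III presents the code and its privacy analysis. Section IV determines the capacity, Section V treats aggregation, and Section VI concludes. Proofs are in the appendices, and Table I lists the notation.

**Table I: Main Notation**

| Symbol | Meaning |
|---|---|
| $N$, $k$ | Number of clients, size of the input alphabet |
| $p$, $\lambda$ | $1/k$ and $N/k$ |
| $x_i$, $y_i$, $h_i$ | Input, upload and decoder of client $i$ |
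| $\omega$ | Public randomness |
| $\nu$ | Average probability of decoding error |
| $\psi(\epsilon)$ | Optimal privacy exponent |
| $\mathbf w_i$, $C$ | Local parameters, clipping threshold |

## II. Preliminaries

### A. Federated Uploading

We consider one communication round. Client $i$ holds $x_i\in[k]=\{1,\dots,k\}$, for example a quantized parameter. An *uplink code* consists of randomizers $R_i$ and decoders $h_i$ on a common message space. Both may depend on the index $i$ and on public randomness $\omega$ that is independent of the inputs. Given $\omega$, the clients independently draw $y_i\sim R_i(\cdot\mid x_i,\omega)$, and the server computes $h_i(y_i)\in[k]$.

For independent uniform inputs, define
$$\nu=\frac1N\sum_{i=1}^N\Pr[h_i(y_i)\ne x_i].$$
The code is *lossless* if $\nu=0$. Giving $h_i$ the other uploads would not help, because they are independent of $(x_i,y_i)$ given $\omega$.

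### B. Threat Model

The server is honest and sees the ordered list $(y_1,\dots,y_N)$. The adversary is computationally unbounded, knows the code, and sees
$$V=\big(\omega,\ \text{the multiset }\{y_1,\dots,y_N\}\big).$$
This is our formalization of the anonymity assumption in [1]. It covers any observation computed from $V$, such as a random subset of the uploads. It does not cover an adversary who can tap an identified client.

### C. Differential Privacy

**Definition 1** ([3])**:** A code is $(\epsilon,\delta)$-DP if, for all input vectors $\mathbf x,\mathbf x'$ that differ at one client and all measurable $\mathcal S$,
$$\Pr\nolimits_{\mathbf x}[V\in\mathcal S]\le e^\epsilon\Pr\nolimits_{\mathbf x'}[V\in\mathcal S]+\delta .$$

The client's input may change arbitrarily, so its whole database is protected. The same inequality holds for expectations of $[0,1]$-valued functions of $V$.

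For $\epsilon>0$, set
$$\psi(\epsilon)=2-(1+e^{-\epsilon})\exp\!\Big(\frac{\epsilon}{1+e^\epsilon}\Big).\tag{1}$$
Equivalently, $\psi(\epsilon)=2-e^{H(1/(1+e^\epsilon))}$, where $H$ is the binary entropy in nats. Hence $0<\psi(\epsilon)<1$.

## III. Lossless Uploading with Differential Privacy

### A. Proposed Code

> **Algorithm 1: Lossless anonymous uploading**
>
> 1. Client $i$ draws a uniform vector $y_i\in[k]^N$.
> 2. It sets $y_i(i)\leftarrow x_i$ and uploads $y_i$.
> 3. The server reads $h_i(y_i)=y_i(i)$.

The code is lossless and uses no public randomness. An adversary who knows all inputs but one can test which uploads are compatible with which clients, and can combine these tests over the whole population. The analysis must show that this reveals little.

### B. Privacy Analysis

Throughout this section, $N,k\to\infty$ with $\lambda=N/k\ge c_0\ln N$ for a fixed $c_0>0$. A *$p$-random subset* contains each element independently with probability $p=1/k$.

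Let $\mathcal A_n$ be the law of an $n\times n$ matrix with ones on the diagonal and independent Bernoulli($p$) entries elsewhere. For $A\sim\mathcal A_n$, let $B$ consist of its first $n-1$ columns, and let $a\subseteq[n]$ be the support of its last column. Write $A^{r,j}$ for $A$ without row $r$ and column $j$, and define
$$\pi_n(r)=\frac{\operatorname{per}A^{r,n}}{\sum_{r'}\operatorname{per}A^{r',n}},\qquad \pi_n(S)=\sum_{r\in S}\pi_n(r).$$
This probability vector depends only on $B$. Rows represent uploads and columns represent clients. Thus $\pi_n$ describes which upload is likely to be left over once the first $n-1$ clients have been matched.

**Lemma 1 (Likelihood ratio):** Let $\mathbf x,\mathbf x'$ differ only at client $N$, and run Algorithm 1 on $\mathbf x$. Then $A_{rj}=\mathbf 1\{y_r(j)=x_j\}$ has law $\mathcal A_N$. With $a'=\{r:y_r(N)=x'_N\}$, the likelihood ratio of the observed view is $\pi_N(a)/\pi_N(a')$.

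**Lemma 2 (Two identities):**

1) For every $v\ge0$,
$$\Pr[\pi_n(n)>v]=\mathbb E\sum_r\pi_n(r)\mathbf 1\{\pi_n(r)>v\}.\tag{2}$$

2) Take a matrix of law $\mathcal A_{n+1}$. Let $A$ be its upper-left $n\times n$ block, and let $b\subseteq[n]$ be the support of the first $n$ entries of its last row. Then, for $r\le n$,
$$\frac{\pi_{n+1}(r)}{\pi_{n+1}(n+1)}=\frac{\operatorname{per}(A\text{ with row }r\text{ replaced by }\mathbf 1_b)}{\operatorname{per}A}.\tag{3}$$
Moreover,
$$\frac1{\pi_{n+1}(n+1)}=1+\sum_{j\in b}\frac1{Y_j},\tag{4}$$
where each $Y_j$ is a function of $A$ with the same law as $\pi_n(a)$.

**Proof:** See Appendix A for both lemmas.

We first use (4) to show that the true upload rarely receives more than a constant times its fair share of weight.

**Lemma 3 (No dominant upload):** For every $\gamma\in(0,1)$ there is $K=K(\gamma,c_0)\ge1$ such that, for each fixed $t\ge0$, $n=N-t$ and all large $N$,
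$$\Pr[\pi_n(n)>K/N]\le e^{-(1-\gamma)\lambda}.$$

**Proof:** See Appendix B.

To obtain the exact exponent we must remove the factor $K$. Call a random set $S\subseteq[n]$ *admissible* if $S\setminus\{n\}$ is a $p$-random subset of $[n-1]$ independent of $B$. Both $a$ and $a'$ are admissible. Define
$$\xi_n(S)=\min\Big\{1,\Big|\frac{n\,\pi_n(S)}{|S|}-1\Big|\Big\},\qquad \xi_n(\emptyset)=1.$$

**Lemma 4 (Weights reduce to counts):** For all fixed $s,\gamma\in(0,1)$, admissible $S$ and large $N$,
$$\Pr[\xi_N(S)>s]\le e^{-(1-\gamma)\lambda}.$$

**Proof:** See Appendix C.

Thus resampling one column changes the permanent by the ratio of the two column sums, up to a factor $1+o(1)$. This gives our first theorem.

**Theorem 1 (DP guarantee):** For each fixed $\epsilon>0$, Algorithm 1 is $(\epsilon,\delta)$-DP with
$$\delta=\exp\big(-(\psi(\epsilon)-o(1))N/k\big).$$
With public randomness, a lossless code achieves the same bound using uploads of $O(\ln N+N/k)$ bits.

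**Proof:** See Appendix D.

**Remark 1:** Suppose that one client sent its input in the clear and all the others sent uniform dummies. The likelihood ratio would then have the law of $|a|/|a'|$. By Lemma 4, Algorithm 1 gives essentially this protection to all clients at once, while delivering all their inputs.

**Remark 2:** The randomizers of Algorithm 1 satisfy no nontrivial local DP guarantee, since different inputs produce disjoint sets of uploads. The implication from shuffled to local privacy in [4] therefore fails when the randomizers may depend on the client index.

## IV. Capacity of the Anonymous Uplink

We now show that the exponent of Theorem 1 cannot be improved.

**Theorem 2 (Converse):** Fix $\epsilon>0$, and let $N/k\to\infty$ and $N/k^2\to0$. Every sequence of $(\epsilon,\delta)$-DP uplink codes with $\nu\to0$ satisfies
$$\delta\ge\exp\big(-(\psi(\epsilon)+o(1))N/k\big).$$

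**Proof:** See Appendix E.

The remaining results use the following range of parameters.

**Assumption 1:** The level $\epsilon>0$ is fixed, $N\to\infty$, and $\ln(1/\delta)$ is both $\Omega(\ln N)$ and $o(\sqrt N)$.

**Corollary 1 (Capacity):** Under Assumption 1, the largest alphabet size for which a lossless $(\epsilon,\delta)$-DP code exists is
$$\boxed{\,k^*=(1+o(1))\,\frac{\psi(\epsilon)\,N}{\ln(1/\delta)}\,}$$

**Proof:** Put $k_0=\psi(\epsilon)N/\ln(1/\delta)$ and fix $s\in(0,1)$. For large $N$, Theorem 1 gives a code with $k=\lfloor(1-s)k_0\rfloor$. Theorem 2 excludes $k=\lceil(1+s)k_0\rceil$. It also excludes all larger $k$, since a lossless code can be restricted to a smaller alphabet. $\square$

**Remark 3:** We have $\psi(\epsilon)\sim\epsilon^2/4$ as $\epsilon\to0$, and $\psi(\epsilon)\to1$ as $\epsilon\to\infty$. At $\epsilon=0.5,1,2,4$, its values are approximately $0.060$, $0.210$, $0.559$ and $0.906$.

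**Remark 4:** A positive $\delta$ is necessary even for $k=2$. Given $\omega$, consider the largest number of uploads that $h_1$ maps to $1$ with positive probability. In a lossless code, this number drops by one when $x_1$ changes from $1$ to $2$, which contradicts pure DP.

## V. Application to Model Aggregation

Now let client $i$ hold clipped parameters $\mathbf w_i\in\mathbb R^d$ with $\|\mathbf w_i\|\le C$. Each client sends one upload as in Section II, with no requirement that it be decodable. The server broadcasts a randomized estimate $\widetilde{\mathbf w}$. We require $(\epsilon,\delta)$-DP for the joint uplink and downlink view $(V,\widetilde{\mathbf w})$ when one $\mathbf w_i$ changes arbitrarily. Define
$$\mathcal E_d=\inf_{\text{protocols}}\ \sup_{\mathbf w_1,\dots,\mathbf w_N}\mathbb E\Big\|\widetilde{\mathbf w}-\frac1N\sum_i\mathbf w_i\Big\|^2 .$$

**Theorem 3 (Minimax aggregation error):** Under Assumption 1,
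$$\mathcal E_1\le(1+o(1))\frac{8C^2}{N^2\epsilon^2},$$
which is the error of the central Laplace mechanism. For each fixed $d\ge2$,
$$\mathcal E_d=\Theta\!\left(\frac{C^2}{N}\Big(\frac{\ln(1/\delta)}{N}\Big)^{2/d}\right),$$
with constants depending only on $d$ and $\epsilon$.

**Proof:** See Appendix F.

**Remark 5:** Compared with the one-message shuffle protocols of [7], [8], the exponent has $d$ in place of $d+2$ for $d\ge2$. The gain shrinks as $d$ grows. By Corollary 1, a lossless upload carries fewer than $\log_2N$ bits of input, so anonymity alone cannot protect an exact upload of a large model.

## VI. Conclusions

When the server knows the senders and the eavesdropper does not, DP is compatible with exact recovery from one keyless message per client. We have determined the largest alphabet for which this is possible, with its leading constant, and the resulting order of the aggregation error. The results are asymptotic and concern one round. We have not determined the capacity with interaction, or with $\epsilon$ tending to zero with $N$.

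## Appendix A: Proofs of Lemmas 1 and 2

The multiset of uploads is equivalent to a uniformly shuffled list. Under input $\mathbf x$, a given list has probability $\operatorname{per}(A)/(N!\,k^{N(N-1)})$, where $A$ is its compatibility matrix with $\mathbf x$. Permanents do not depend on the order of the rows, so we may evaluate the likelihood ratio on the unshuffled list. For that list, $A\sim\mathcal A_N$. Changing $x_N$ to $x'_N$ replaces the last column $\mathbf 1_a$ by $\mathbf 1_{a'}$. Expanding both permanents along this column proves Lemma 1.

For (2), move each row $r$ of $B$ to position $\sigma(r)$, with $\sigma$ a uniform permutation, and call the result $B'$. The probability of a pair $(B',\sigma)$ is zero unless $B'_{\sigma(j),j}=1$ for all $j<n$. When this condition holds, the probability depends only on the number of ones in $B'$. Given $B'$, the permutation $\sigma$ is therefore uniform among those satisfying the condition. Hence $\sigma(n)$ is distributed according to the vector $\pi_n$ computed from $B'$, which gives (2).

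Identity (3) follows from the definition of $\pi_{n+1}$. Expand its numerator along the replaced row and sum over $r$. This gives (4) with
$$Y_j=\frac{\operatorname{per}A}{\sum_r\operatorname{per}A^{r,j}}.$$
We have $Y_n=\pi_n(a)$. All the $Y_j$ have the same law, because $\mathcal A_n$ is invariant under simultaneous permutations of rows and columns. $\square$

## Appendix B: Proof of Lemma 3

All matrix sizes below satisfy $n=N-O(\ln N)$, so $np=(1-o(1))\lambda$. For $0<\beta<1$, the Chernoff bound gives
$$\Pr[\mathrm{Bin}(n,p)<\beta\lambda]\le e^{-(1-\beta+\beta\ln\beta-o(1))\lambda}\le e^{-(1-\gamma/3)\lambda},\tag{5}$$
where we fix $\beta=\beta(\gamma)$ small enough for the last step. Choose $R>1$ with $\ln4/(c_0\ln R)\le\gamma/3$, and set
$$K=(6R/\beta)\,e^{1+6R/\beta},\qquad F_n(v)=\Pr[\pi_n(n)>v].$$

Take $v\ge K/N$ and put $\ell=\beta\lambda v/(6R)$. Then $\ell\ge p\,e^{1+6R/\beta}$, and $\ell\ge v$ for large $N$. Split $\pi_n(a)$ into three parts.

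- The term $\pi_n(n)$ exceeds $\ell$ with probability at most $F_n(v)$.
- The terms with $r<n$ and $\pi_n(r)>v$ have expected sum at most $pF_n(v)$, by (2). Their sum exceeds $\ell$ with probability at most $F_n(v)$.
- Given $B$, the remaining terms are independent, lie in $[0,v]$, and have total mean at most $p$. By the Chernoff bound, their sum exceeds $\ell$ with probability at most $(ep/\ell)^{\ell/v}\le e^{-\lambda}$.

Thus $\Pr[Y_j>3\ell]\le2F_n(v)+e^{-\lambda}$ for every $j$. The set $b$ is independent of $A$. By Markov's inequality, more than half of the $j\in b$ have $Y_j>3\ell$ with probability at most $4F_n(v)+2e^{-\lambda}$.

If this does not happen and $|b|\ge\beta\lambda$, then (4) gives $1/\pi_{n+1}(n+1)>\beta\lambda/(6\ell)=R/v$. Together with (5), this yields
$$F_{n+1}(v/R)\le4F_n(v)+3e^{-(1-\gamma/3)\lambda}.$$

Let $m=\lceil\ln N/\ln R\rceil$. Iterate $m$ times, starting from $F_{N-t-m}(R^mK/N)=0$. We obtain
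$$F_{N-t}(K/N)\le4^me^{-(1-\gamma/3)\lambda}\le4e^{-(1-2\gamma/3)\lambda},$$
by the choice of $R$ and the bound $\lambda\ge c_0\ln N$. The lemma follows. $\square$

## Appendix C: Proof of Lemma 4

Fix $\gamma\in(0,1/2)$, and take $K$ and $\beta$ from Appendix B. We consider sizes $n=N-t$ with $t$ bounded. Call an event *rare* if its probability is at most $e^{-(1-\gamma)\lambda+o(\lambda)}$.

Put $\rho_r=n\pi_n(r)$. Call row $r$ *heavy* if $\pi_n(r)>K/N$. All other rows have $\rho_r\le K$. Let $G_n$ be the event that the heavy rows have total $\pi_n$-mass at most $1/\lambda$. This event depends only on $B$. Its complement is rare, by (2), Lemma 3 and Markov's inequality.

On $G_n$ there are at most $N/(K\lambda)\le k$ heavy rows. Also, any set $X$ of at most $k+1$ rows has mass at most $1/\lambda+(k+1)K/N=o(1)$. Therefore, uniformly on $G_n$,
$$\frac1{n-|X|}\sum_{r\notin X}\rho_r=1+o(1)\qquad\text{whenever }|X|\le k+1.\tag{6}$$

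Let $z_n$ be the minimum of $K$ and the $(k+1)$-th largest value of $|\rho_r-1|$. On $G_n$, at most $k$ rows have $|\rho_r-1|>z_n$.

Fix a small $\theta>0$, and set
$$q=\theta\lambda,\qquad\eta=e^{-(1-\gamma)/\theta}\le1/4 .$$
The indicator of a rare event has $L^q$ norm at most $\eta+o(1)$. Below, $\lesssim$ denotes an inequality that holds for large $N$, up to a factor depending only on $\gamma$ and $c_0$. This factor does not depend on $\theta$.

**Step 1: From rows to sets.** We claim that every admissible $S$ satisfies
$$\|\xi_n(S)\|_q\lesssim\sqrt\theta\,\|z_n\|_q+\eta.\tag{7}$$

Work on $G_n$. Let $X$ consist of row $n$ and the rows with $|\rho_r-1|>z_n$, and put $S'=S\setminus X$. The following three events are rare.

- $|S|<\beta\lambda$. This follows from (5).
- $S$ contains a heavy row. By (2), the expected number of heavy rows is at most $(N/K)F_n(K/N)$. Hence this event has probability at most $(1+\lambda)F_n(K/N)$.
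- $|S\cap X|>\eta\beta\lambda$. Given $B$, this count is dominated by $1+\mathrm{Bin}(k,1/k)$, and $\Pr[\mathrm{Bin}(k,1/k)\ge j]\le1/j!$.

Outside these events, $|S'|\ge\beta\lambda/2$, and the averages of $\rho$ over $S$ and over $S'$ differ by at most $K\eta$.

Given $B$ and $|S'|$, the set $S'$ is a uniform sample without replacement from $[n]\setminus X$. On this population, $\rho$ lies in an interval of length $2z_n$. Let $U$ be the difference between the sample mean and the population mean. Hoeffding's inequality for sampling without replacement [17] gives
$$\Pr\big[\,|U|>u\ \big|\ B,|S'|\,\big]\le2\exp\big(-|S'|u^2/(2z_n^2)\big).$$
The conditional $L^q$ norm of $U$ is thus at most an absolute constant times $z_n\sqrt{q/|S'|}$. When $|S'|\ge\beta\lambda/2$, this is $\lesssim\sqrt\theta\,z_n$. By (6),
$$\xi_n(S)\le\mathbf 1_{\text{rare}}+K\eta+o(1)+|U|\,\mathbf 1\{G_n,\ |S'|\ge\beta\lambda/2\}.$$
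Taking norms proves (7).

**Step 2: From sets to rows.** With $A$ and $b$ as in Lemma 2, we claim that
$$\|z_{n+1}\|_q\lesssim\|\xi_n(a)\|_q+\|\xi_n(b)\|_q+\eta.\tag{8}$$

Let $D_r$ be the sum of row $r$ of $A$, and define
$$\zeta_r=\min\Big\{1,\Big|\frac{\pi_{n+1}(r)\,D_r}{\pi_{n+1}(n+1)\,|b|}-1\Big|\Big\},\qquad r\le n,$$
with $\zeta_r=1$ if $b$ is empty. The law $\mathcal A_n$ is invariant under transposition and simultaneous permutations, and $b$ is an independent $p$-random set. By (3), each $\zeta_r$ therefore has the law of
$$\min\Big\{1,\Big|\frac{\pi_n(b)/|b|}{\pi_n(a)/|a|}-1\Big|\Big\}.$$
This quantity is at most $2\xi_n(a)+2\xi_n(b)$.

Put $\zeta=\big(\frac3k\sum_r\zeta_r^q\big)^{1/q}$. At most $k/3$ rows have $\zeta_r>\zeta$, and
$$\|\zeta\|_q\le(3\lambda)^{1/q}\|\zeta_1\|_q\lesssim\|\xi_n(a)\|_q+\|\xi_n(b)\|_q .$$

The row sums $D_r$ are independent. Each satisfies $\Pr[|D_r/\lambda-1|>\eta]\le e^{-c\lambda}$ for some $c=c(\eta)>0$. The probability that at least $k/3$ of them deviate in this way is at most $(3e\lambda e^{-c\lambda})^{k/3}$. This event is rare because $k\to\infty$.

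Suppose that it does not occur, that $G_{n+1}$ holds, and that $\zeta\le1/4$. Outside a set of at most $2k/3+1\le k$ rows, any two values of $\pi_{n+1}$ then have ratio at most
$$\frac{(1+\zeta)(1+\eta)}{(1-\zeta)(1-\eta)}=1+O(\zeta+\eta).$$
By (6), the mean of $(n+1)\pi_{n+1}$ over these rows is $1+o(1)$. Hence $z_{n+1}\lesssim\zeta+\eta$. If instead $\zeta>1/4$, then $z_{n+1}\le K\le4K\zeta$. On the rare events we use $z_{n+1}\le K$. This proves (8).

**Step 3: Contraction.** Since $a$ and $b$ are admissible, (7) and (8) give
$$\|z_{n+1}\|_q\le K_1\sqrt\theta\,\|z_n\|_q+K_1\eta,$$
with $K_1$ independent of $\theta$. Take $\theta$ so small that $K_1\sqrt\theta\le1/2$. Choose a fixed $t$ with $2^{-t}K\le\eta$, and iterate from $z_{N-t}\le K$. This gives $\|z_N\|_q\lesssim\eta$.

By (7), $\|\xi_N(S)\|_q\le K_2\eta$, with $K_2$ independent of $\theta$. Markov's inequality now yields
$$\Pr[\xi_N(S)>s]\le(K_2/s)^{\theta\lambda}e^{-(1-\gamma)\lambda}\le e^{-(1-2\gamma)\lambda},$$
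provided that $\theta$ was also chosen with $\theta\ln(K_2/s)\le\gamma$. As $\gamma$ is arbitrary, the lemma follows. $\square$

## Appendix D: Proof of Theorem 1

By symmetry, we may assume that the two input vectors differ at client $N$. It suffices to bound by $\delta$ the probability that the likelihood ratio exceeds $e^\epsilon$.

Fix $0<\gamma<1-\psi(\epsilon)$ and a small $s>0$, and put $\epsilon'=\epsilon-\ln\frac{1+s}{1-s}>0$. Lemmas 1 and 4 give
$$\Pr\Big[\frac{\pi_N(a)}{\pi_N(a')}>e^\epsilon\Big]\le2e^{-(1-\gamma)\lambda}+\Pr\big[\,|a|\ge e^{\epsilon'}|a'|\,\big].$$
Row $N$ belongs to $a$. Each other row independently belongs to $a$, to $a'$, or to neither, with probabilities $p$, $p$ and $1-2p$. Let $\tau=\epsilon'/(1+e^{\epsilon'})$. Then $e^\tau+e^{-\tau e^{\epsilon'}}=2-\psi(\epsilon')$, so
$$\Pr\big[\,|a|\ge e^{\epsilon'}|a'|\,\big]\le\mathbb E\,e^{\tau(|a|-e^{\epsilon'}|a'|)}=e^\tau\big(1-p\,\psi(\epsilon')\big)^{N-1}.$$
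Letting $N\to\infty$ and then $s\to0$ proves the first claim.

For short uploads, let $M$ be the least multiple of $k$ that is at least $N^3e^\lambda$. The public randomness consists of independent uniform colorings $h_i:[M]\to[k]$, each using every color $M/k$ times. Client $i$ sends a uniform element of $h_i^{-1}(x_i)$. This code is lossless and uses $\lceil\log_2M\rceil$ bits.

Given the colorings, a shuffled list has probability $\operatorname{per}(A)(k/M)^N/N!$, where $A_{rj}=\mathbf 1\{h_j(y_r)=x_j\}$. The likelihood ratio is therefore the same function of the array $(h_j(y_r))_{r,j}$ as it was of $(y_r(j))_{r,j}$ in Algorithm 1. It remains to compare the laws of the two arrays.

Marginally, the $y_r$ are independent and uniform on $[M]$. They are distinct except with probability at most $N^2/(2M)$. Given distinct uploads, the colorings are independent and uniform subject to $h_j(y_j)=x_j$. The other entries of column $j$ are then drawn without replacement from an urn of $M$ evenly colored balls, with one ball already removed. These draws are within total variation distance $N^2/(2M)$ of independent uniform colors.

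The two arrays are thus within distance $(N+1)N^2/(2M)\le e^{-\lambda}$. Since $\psi(\epsilon)<1$, the exponent is unchanged. $\square$

## Appendix E: Proof of Theorem 2

The adversary will decode every upload as if it came from one target client, and compare the counts of two values. For a general code, a few clients might dominate these counts, so we first filter out their uploads.

Let $\tau=\epsilon/(1+e^\epsilon)$, $u_0=e^\tau$, $u_-=e^{\tau-\epsilon}<1$ and $\phi(u)=u\ln u-u+1\ge0$. Direct substitution gives
$$u_0=e^\epsilon u_-,\qquad\phi(u_0)+\phi(u_-)=\psi(\epsilon).\tag{9}$$
Fix $u_+>u_0$ and $s\in(0,1/2)$.

**Step 1: The filter.** Independently draw $\omega$, a uniform target $i$, two uniform candidate inputs $x,x'$, and uniform inputs $x_j$ for $j\ne i$. Define
$$\mu_j(v)=\Pr[h_i(y_j)=v\mid\omega,i],\qquad J=\{j\ne i:\mu_j(x)+\mu_j(x')>s\}.$$
Since $\sum_v\mu_j(v)=1$, we have $\mathbb E|J|\le2\lambda/s$. For $v\in\{x,x'\}$, let
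$$E_v=\{y:\ h_i(y)=v,\ \text{and }h_j(y)\ne x_j\text{ for all }j\in J\}.$$

Let $\mathcal F$ be generated by $\omega,i,x,x'$ and $(x_j)_{j\in J}$. Given $\mathcal F$, the uploads $y_j$ with $j\neq i$ are independent. Put
$$\alpha_j=\Pr[y_j\in E_x\mid\mathcal F],\qquad\alpha'_j=\Pr[y_j\in E_{x'}\mid\mathcal F].$$
For $j\notin J$, we have $\alpha_j\le\mu_j(x)$ and $\alpha'_j\le\mu_j(x')$. We need three further estimates.

- Let $\nu_v=1-R_i(E_v\mid v,\omega)$. Given $\omega,i,x,x'$, each $x_j$ is uniform and independent of the target's upload. Hence $\mathbb E\nu_x$ and $\mathbb E\nu_{x'}$ are at most $\nu+\mathbb E|J|/k=o(1)$.
- For $j\in J$, the event $y_j\in E_v$ requires both $h_j(y_j)\ne x_j$ and $h_i(y_j)=v$. The candidates $x,x'$ are independent of $(\omega,i,x_j,y_j)$. Hence $\mathbb E\sum_{j\in J}(\alpha_j+\alpha'_j)\le2\nu\lambda=o(\lambda)$.
- Let $\mu(v)=\sum_{j\ne i}\mu_j(v)$, whose average over $v$ is at most $\lambda$. By Markov's inequality, both $\mu(x)$ and $\mu(x')$ are at most $(1+s)\lambda$ with probability at least $(s/(1+s))^2$.

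Also, $\Pr[x=x']=1/k\to0$. For large $N$ there is therefore an event $G\in\mathcal F$, of probability at least $s^2/4$, on which $x\ne x'$ and, uniformly,
$$\nu_x,\nu_{x'}=o(1),\qquad\sum_{j\in J}(\alpha_j+\alpha'_j)=o(\lambda),\qquad\mu(x),\mu(x')\le(1+s)\lambda.$$

**Step 2: A change of measure.** Condition on $\mathcal F$ and work on $G$. Let $g$ equal $u_+$ on $E_x$, $u_-$ on $E_{x'}$, and $1$ elsewhere. Put $Z=\prod_{j\ne i}g(y_j)$ and $\bar Z=\mathbb E[Z\mid\mathcal F]$. Let $\widetilde{\mathbb P}$ be the law with density $Z/\bar Z$. It is again a product law.

Write $g_j=g(y_j)$. The relative entropy of $\widetilde{\mathbb P}$ from the original conditional law is
$$\Lambda=\widetilde{\mathbb E}\ln Z-\ln\bar Z=\sum_{j\ne i}\frac{\mathbb E\phi(g_j)-\phi(\mathbb Eg_j)}{\mathbb Eg_j}\le\sum_{j\ne i}\frac{\alpha_j\phi(u_+)+\alpha'_j\phi(u_-)}{\mathbb Eg_j}.$$
We have $\mathbb Eg_j\ge1-s$ for $j\notin J$, and $\mathbb Eg_j\ge u_-$ for all $j$. Therefore
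$$\Lambda\le\frac{1+s}{1-s}\big(\phi(u_+)+\phi(u_-)\big)\lambda+o(\lambda).\tag{10}$$

Under $\widetilde{\mathbb P}$, the variance of $\ln Z$ is $O\big(\sum_j(\alpha_j+\alpha'_j)\big)=O(\lambda)$. Set $\Gamma=u_+\exp(\widetilde{\mathbb E}\ln Z+\lambda^{2/3})$. Chebyshev's inequality gives $\widetilde{\mathbb P}[u_+Z\le\Gamma]=1-o(1)$.

**Step 3: The test.** Let $f=0$ outside $G$, and on $G$ let
$$f=\min\Big\{1,\ \Gamma^{-1}\prod_{j=1}^Ng(y_j)\Big\}.$$
For fixed $i$, $x$, $x'$ and $(x_j)_{j\neq i}$, this is a $[0,1]$-valued function of the adversary's view. Write $\mathbb E_v$ for expectation when the target holds $v$. Averaging the DP inequality over these choices gives $\mathbb E_xf-e^\epsilon\mathbb E_{x'}f\le\delta$.

On $G$, however,
$$\mathbb E_x[f\mid\mathcal F]\ge(1-\nu_x)\frac{u_+\bar Z}{\Gamma}\,\widetilde{\mathbb P}[u_+Z\le\Gamma],\qquad\mathbb E_{x'}[f\mid\mathcal F]\le(u_-+u_+\nu_{x'})\frac{\bar Z}{\Gamma}.$$
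By (9), the first quantity minus $e^\epsilon$ times the second is at least
$$(u_+-u_0-o(1))\frac{\bar Z}{\Gamma}=\frac{u_+-u_0-o(1)}{u_+}\,e^{-\Lambda-\lambda^{2/3}}.$$
Since $\Pr[G]\ge s^2/4$, the bound (10) implies
$$\limsup\frac{\ln(1/\delta)}{\lambda}\le\frac{1+s}{1-s}\big(\phi(u_+)+\phi(u_-)\big).$$
Let $s\downarrow0$ and $u_+\downarrow u_0$, and apply (9). $\square$

## Appendix F: Proof of Theorem 3

**Upper bound.** Write $\epsilon=\epsilon_1+\epsilon_2$ with fixed positive parts, and set
$$Q=\Big\lfloor\Big(\frac{\psi(\epsilon_1)N}{2\ln(1/\delta)}\Big)^{1/d}\Big\rfloor .$$
Each client rounds each coordinate randomly and without bias to an adjacent point of the uniform $Q$-point grid on $[-C,C]$. It uploads the result by Algorithm 1 with $k=Q^d$. The server averages the decoded vectors and adds independent Laplace noise of scale $2Cd/(N\epsilon_2)$ to each coordinate.

Given the rounded inputs, the multiset is $(\epsilon_1,\delta)$-DP for large $N$, by Theorem 1. The broadcast is conditionally independent of it, and is $\epsilon_2$-DP because the average has $\ell_1$-sensitivity $2Cd/N$. The pair is thus $(\epsilon,\delta)$-DP by basic composition [3]. Averaging over the independent roundings preserves this guarantee.

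The squared error is at most
$$\frac{dC^2}{N(Q-1)^2}+\frac{8d^3C^2}{N^2\epsilon_2^2}.$$
For $d\ge2$, taking $\epsilon_1=\epsilon_2$ gives the claimed order. For $d=1$, the first term is $O(C^2\ln^2(1/\delta)/N^3)=o(C^2/N^2)$. Letting $N\to\infty$ and then $\epsilon_1\to0$ gives the claimed constant.

**Lower bound.** Now set
$$Q=\Big\lceil\Big(\frac{2\psi(\epsilon)N}{\ln(1/\delta)}\Big)^{1/d}\Big\rceil .$$
Draw the inputs independently and uniformly from the grid of $k=Q^d$ points in $[-C/\sqrt d,C/\sqrt d]^d$, whose spacing is $\Delta=2C/(\sqrt d\,(Q-1))$. Consider any private protocol with worst-case squared error $\mathcal E$.

Given $\omega$ and the ordered uploads, the inputs remain independent, with means $\mathbf m_i=\mathbb E[\mathbf w_i\mid y_i,\omega]$. Hence
$$\mathcal E\ge\frac1{N^2}\sum_i\mathbb E\|\mathbf w_i-\mathbf m_i\|^2 .$$
Let $h_i$ return a grid point nearest to $\mathbf m_i$. A decoding error forces $\|\mathbf w_i-\mathbf m_i\|\ge\Delta/2$. We thus obtain an $(\epsilon,\delta)$-DP uplink code with $\nu\le4N\mathcal E/\Delta^2$.

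Suppose that $N\mathcal E/\Delta^2\to0$ along a subsequence. Then $\nu\to0$, and Assumption 1 gives $N/k\to\infty$ and $N/k^2\to0$. Theorem 2 yields $\delta\ge\delta^{1/2+o(1)}$, which is impossible because $\delta\to0$. Therefore $\mathcal E_d=\Omega(\Delta^2/N)$, which is the claimed order. $\square$

## References

[1] K. Wei, J. Li, M. Ding, C. Ma, H. H. Yang, F. Farokhi, S. Jin, T. Q. S. Quek, and H. V. Poor, "Federated learning with differential privacy: Algorithms and performance analysis," arXiv:1911.00222, 2019.

[2] H. B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Agüera y Arcas, "Communication-efficient learning of deep networks from decentralized data," in *Proc. AISTATS*, 2017.

[3] C. Dwork and A. Roth, "The algorithmic foundations of differential privacy," *Found. Trends Theor. Comput. Sci.*, vol. 9, 2014.

[4] A. Cheu, A. Smith, J. Ullman, D. Zeber, and M. Zhilyaev, "Distributed differential privacy via shuffling," in *Proc. EUROCRYPT*, 2019.

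[5] Ú. Erlingsson, V. Feldman, I. Mironov, A. Raghunathan, K. Talwar, and A. Thakurta, "Amplification by shuffling: From local to central differential privacy via anonymity," in *Proc. SODA*, 2019.

[6] V. Feldman, A. McMillan, and K. Talwar, "Hiding among the clones: A simple and nearly optimal analysis of privacy amplification by shuffling," in *Proc. FOCS*, 2021.

[7] B. Balle, J. Bell, A. Gascón, and K. Nissim, "The privacy blanket of the shuffle model," in *Proc. CRYPTO*, 2019.

[8] H. Asi, V. Feldman, J. Nelson, H. L. Nguyen, K. Talwar, and S. Zhou, "Private vector mean estimation in the shuffle model: Optimal rates require many messages," arXiv:2404.10201, 2024.

[9] A. Shvets, "Minimax binary counting under shuffle privacy: Poisson limits and randomized-response optimality," arXiv:2603.10073, 2026.

[10] B. Alpern and F. B. Schneider, "Key exchange using 'keyless cryptography'," *Inf. Process. Lett.*, vol. 16, pp. 79–81, 1983.

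[11] Y. Ishai, E. Kushilevitz, R. Ostrovsky, and A. Sahai, "Cryptography from anonymity," in *Proc. FOCS*, 2006.

[12] V. Balcer and A. Cheu, "Separating local & shuffled differential privacy via histograms," in *Proc. ITC*, 2020.

[13] T. Murakami, Y. Sei, and R. Eriguchi, "Augmented shuffle protocols for accurate and robust frequency estimation under differential privacy," in *Proc. IEEE Symp. Security and Privacy*, 2025.

[14] Y. Han and J. Niles-Weed, "Approximate independence of permutation mixtures," arXiv:2408.09341, 2024.

[15] M. Jerrum and A. Sinclair, "Approximating the permanent," *SIAM J. Comput.*, vol. 18, 1989.

[16] A. Johansson, J. Kahn, and V. Vu, "Factors in random graphs," *Random Struct. Algorithms*, vol. 33, 2008.

[17] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, 1963.
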